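\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\cD{\mathcal D}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cI{\mathcal I}
\def\cJ{\mathcal J}
\def\hM{\widehat{\mathcal M}}

\begin{document}

\title{\bf The Information Limit of Subbagging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subbagging draws $m$ overlapping subsamples of size $k$ from $N$ observations, keeps a summary of each, and aggregates the summaries. This article determines how much information such a procedure can retain. In Gaussian linear regression with $p$ coefficients and $B$-bit summaries, the local minimax risk per coefficient is asymptotically
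\[
\frac1N+\frac{1}{mk\,(1-4^{-B/p})}.
\]
The lower bound covers every summary rule and every aggregator, including one that has unlimited memory and knows which observations entered each subsample. Existing communication bounds do not apply, because they require independent samples. In fixed-dimensional regular models, we show that the known variance inflation $1+N/(mk)$ of subbagging is a Cram\'er--Rao bound for short summaries. For variable selection, we obtain the sharp signal threshold in a logistic model with small subsamples or sparse designs. There, voting on selected sets is optimal among all summaries of the same length.
\end{abstract}

\noindent{\it Keywords:} Communication Constraints, Fisher Information, Overlapping Subsamples, Selection Consistency, Subsample Aggregation.

\section{Introduction}

When a dataset is too large to be held in memory, it is natural to work with subsamples. Subbagging, or subsample aggregating \citep{by}, draws $m$ subsamples of size $k$ independently from the $N$ observations and combines the results of their analyses. \citet{zou} showed that if $mk/N\to\alpha$ and $k$ is large enough, the average of the subsample estimators has $1+1/\alpha$ times the asymptotic variance of the full sample estimator. \citet{politis} studied a version with non-overlapping subsamples.

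\citet{li} brought this theory to variable selection. Earlier methods, such as stability selection \citep{mb,bdb}, aggregate the sets of variables selected on the subsamples. \citet{li} argued against doing so, and kept the estimate and the Hessian of each subsample instead. Their regularized estimator is selection consistent and again has the inflation $1+1/\alpha$, which they attribute to the overlap between subsamples. Their work raises two questions that the analysis of one method cannot answer. First, is the inflation unavoidable? An aggregator that knows the overlaps might correct for them, as it can when it holds the raw data \citep{basu}. Second, how much is lost by keeping a shorter summary, such as a selected set, and how many more subsamples make up for the loss?

Both questions ask for a lower bound over all procedures. For machines that hold disjoint samples, such bounds are well developed \citep{duchi,braverman,barnes}. Exact constants are known in the related Gaussian CEO problem \citep{oohama}, and voting schemes have been analyzed by \citet{amiraz} and \citet{fonseca}. The lower bounds use the independence of the samples given the parameter, under which Fisher information adds over machines. With overlap it is not even subadditive. A shared observation can serve as an encryption key, so two summaries that are useless separately can be informative together. Other lower bounds for sampling with replacement restrict the total memory \citep{rz,dinur} or hide the sampled indices (see \citealp{arjevani}). We impose neither restriction on the aggregator. To our knowledge, no sharp communication bound was available for overlapping subsamples.

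In this article, we show that subbagging with $B$-bit summaries and $p$ parameters has the effective sample size $N_*$ given by
\begin{equation}\label{eq:law}
\frac1{N_*}=\frac1N+\frac1{mk\,(1-4^{-R})},\qquad R=\frac Bp .
\end{equation}
For large $R$, this gives the inflation $1+1/\alpha$, which is therefore unavoidable for summaries like those of \citet{li}. For small $R$, it shows that selected sets of size $q$ need of order $p/\{q\log(ep/q)\}$ times as many subsamples, however they are aggregated.

The lower bounds follow from two steps.

Step 1: We build a larger experiment, with more observations or more subsamples, from which the actual experiment is obtained by random deletion. For instance, adding about $N/k$ observations multiplies the number of subsamples needed by only a constant.

Step 2: An observation that lies in no remaining subsample is independent of the remaining summaries. This lets us write the Fisher information as a covariance with the deletion variables. The Cauchy--Schwarz inequality and an entropy bound for the larger experiment then give (\ref{eq:law}).

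The use of entropy to bound Fisher information comes from \citet{barnes}. Listing messages for many related inputs is an idea from communication complexity \citep{bgkl}, and leave-one-out projections of a score appear in \citet{abbn}. The deletion arguments are the new part.

Section \ref{sec:frame} defines the class of procedures, Section \ref{sec:theo} states the results, and Section \ref{sec:co} concludes. The technical conditions are in the Appendix, and all proofs are in the supplementary material that follows it.

\section{Subbagging with Limited Summaries}\label{sec:frame}

Let $z_1,\dots,z_N$ be independent observations from $P_\beta$, where $\beta\in\mathbb R^p$. The quantities $k,m,p,B$ may depend on $N$, and all limits are taken as $N\to\infty$. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm.

Draw subsamples $s_1,\dots,s_m$ independently, each consisting of $k$ indices sampled in order, without replacement, from $\{1,\dots,N\}$. Let $U_1,\dots,U_m$ be independent and identically distributed random seeds. A \emph{$B$-bit subbagging procedure} computes
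\[
W_j=f\big((z_i)_{i\in s_j},\,U_j\big),\qquad j=1,\dots,m,
\]
where $f$ is any measurable rule with at most $2^B$ values. As usual in subbagging, the same rule is applied to every subsample, and it sees the observations but not their row numbers. The output is any function of
\[
\cF=\{(s_j,U_j,W_j):j=1,\dots,m\}.
\]
The estimate and Hessian of \citet{li}, stored to precision polynomial in $1/N$, use $B=O(p^2\log N)$ bits. A selected set of at most $q$ variables uses $B=q\log_2(ep/q)$ bits. Thus the class also contains intersection, union and majority voting of selected sets.

Let $\cI$ be the Fisher information matrix of one observation, and let $\xi_i$ be the score of $z_i$ multiplied by $\cI^{-1/2}$. The score of a statistic is the conditional expectation of the full score \citep{lecam}. Hence the information matrix $\cI_\cF$ of $\cF$ satisfies
\begin{equation}\label{eq:J}
\cJ:=\frac1p\,{\rm tr}(\cI^{-1}\cI_\cF)=\frac1p\,\E\Big\|\E\Big(\sum_{i=1}^N\xi_i\,\Big|\,\cF\Big)\Big\|^2\le N .
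\end{equation}
We call $\cJ$ the effective sample size of the procedure.

\section{Theoretical Results}\label{sec:theo}

\subsection{Information Bound for Subbagging Estimation}

Our main result bounds $\cJ$. Among the conditions in the Appendix, (C2) asks for a conditionally $\sigma^2$-sub-Gaussian score, (C3) holds in every fixed regular model, and (C4) holds in Gaussian linear regression.

\begin{theorem}\label{tm:1}
Under Condition (C1), assume $k\to\infty$, $k/N\to0$ and $m\to\infty$. Then the following hold uniformly over all $B$-bit subbagging procedures.

(1) (Any Number of Subsamples) Under Condition (C2),
\[
\frac1\cJ\ge\{1-o(1)\}\Big(\frac1N+\frac1{\sigma^2mkR\log4}\Big).
\]

(2) (Variance Inflation) Under Condition (C3), if $mk/N\to\alpha\in(0,\infty)$ and $R=o(\min\{k,\sqrt N\})$, then
\[
\frac1\cJ\ge\{1-o(1)\}\Big(1+\frac1\alpha\Big)\frac1N .
\]

(3) (Exact Bound) Under Condition (C4), if $\liminf mk/N>0$ and $R=o(\min\{k,\sqrt N\})$, then $\cJ\le\{1+o(1)\}N_*$.
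\end{theorem}

Part (1) puts no upper limit on $m$, $p$ or $B$. Each observation may occur in arbitrarily many subsamples, and the summaries together may be much longer than $N$ bits. It shows that $\sqrt N$-consistency requires a total length $mB$ of order at least $pN/k$.

For fixed $p$, we can apply (2) to every one-dimensional submodel. This gives $\cI_\cF\preceq\{\alpha/(1+\alpha)+o(1)\}N\cI$. With a correctly specified likelihood loss, the resulting Cram\'er--Rao bound is the asymptotic variance obtained by \citet{zou}. Applying (2) to the submodel of the relevant variables shows that the factor $1+1/\alpha$ in \citet{li} cannot be reduced even if the true model is known.

\begin{remark}\normalfont
Some limit on $R$ is needed in (2). If $R$ is a large multiple of $k$, a summary can report each of its $k$ scores accurately. Averaging over distinct observations then gives $\cJ$ close to $(1-e^{-\alpha})N$, which exceeds $\alpha N/(1+\alpha)$. Thus the condition on $R$ has the right order when $k=O(\sqrt N)$.
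\end{remark}

We next show that $N_*$ is attained. Consider the linear model
\begin{equation}\label{eq:lin}
y_i=x_i^\top\beta+\varepsilon_i,\qquad x_i\sim\mathcal N(0,I_p),\quad \varepsilon_i\sim\mathcal N(0,1),
\end{equation}
with $x_i$ and $\varepsilon_i$ independent. For $K>0$, define the local minimax risk
\[
\mathcal R_N(K)=\inf\ \sup_{\|\beta\|_\infty\le K/\sqrt{N_*}}\ p^{-1}\E\|\hat\beta-\beta\|^2,
\]
where the infimum is over all $B$-bit subbagging procedures.

\begin{theorem}\label{tm:2}
In model (\ref{eq:lin}), assume the rate conditions of Theorem \ref{tm:1}(3). Assume also $p\to\infty$, $B\to\infty$ and $(p+k)/N_*\to0$. Then, for every $K>0$,
\[
\frac{1}{1+\pi^2/K^2}\le\liminf N_*\mathcal R_N(K)\le\limsup N_*\mathcal R_N(K)\le1 .
\]
\end{theorem}

Letting $K\to\infty$ identifies the local asymptotic minimax risk as $1/N_*$, including the constant. For example, when $\alpha=1$, the best possible inflation $N/N_*$ is $2.33$ with one bit per coefficient and $2.07$ with two bits. Its limit for long summaries is $2$.

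\subsection{Threshold for Subbagging Variable Selection}

We first give a consequence of Theorem \ref{tm:1}(1) for selected sets. Let $\hM$ be the model chosen by a procedure. Let $\beta^{u,t}$ have $u$-th coordinate $t$ and other coordinates independent and uniform on $[0,\delta]$. The average gap between the true and false positive rates at signal size $\delta$ is
\[
\Delta(\delta)=\frac1p\sum_{u=1}^p\E\big\{\P_{\beta^{u,\delta}}(u\in\hM)-\P_{\beta^{u,0}}(u\in\hM)\big\}.
\]

\begin{corollary}\label{cor}
In model (\ref{eq:lin}), assume $k\to\infty$, $k/N\to0$ and $m\to\infty$. If each subsample returns a set of at most $q$ variables, then every selector and every aggregator satisfy
\[
4\Delta(\delta)^2\le\{1+o(1)\}\,\delta^2\Big\{\frac1N+\frac{p}{2mkq\log(ep/q)}\Big\}^{-1}.
\]
\end{corollary}

Hence, to do better than chance on signals of order $N^{-1/2}$, selected sets need $m$ of order at least $Np/\{kq\log(ep/q)\}$. This quantifies the objection of \citet{li} to aggregating them.

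We now turn to selection consistency under sparsity. Consider the logistic model
\begin{equation}\label{eq:logit}
\P(y_i=1\mid x_i)=1-\P(y_i=-1\mid x_i)=\{1+\exp(-x_i^\top\beta)\}^{-1}.
\end{equation}
With probability $\lambda\in(0,1]$, row $i$ is \emph{active} and $x_i$ is uniform on $\{-1,1\}^p$. Otherwise $x_i=0$. The case $\lambda=1$ is the usual balanced design, and a small $\lambda$ describes covariates that apply only to a small subpopulation. The aggregator is also told which rows are active. Define
\[
\delta_*=\Big(\frac{8\log p}{\lambda N_*}\Big)^{1/2}.
\]

\begin{theorem}\label{tm:3}
In model (\ref{eq:logit}), assume $p,m,\lambda k\to\infty$, $k/N\to0$, $R\to0$ and
\begin{equation}\label{eq:small}
\lambda k^2(\log p)/N_*\to0 .
\end{equation}
Fix $c\in(0,1)$. Then we obtain the following results.

(1) (Necessity) If $\delta=(1-c)\delta_*$, every $B$-bit subbagging procedure satisfies
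\[
\limsup\frac1p\sum_{u=1}^p\P_{\delta e_u}\big(\hM=\{u\}\big)\le(1-c)^2,
\]
where $e_u$ is the $u$-th coordinate vector.

(2) (Selection Consistency) Let $B=q\log_2(ep/q)$, where $q\le p$, $q/\log m\to\infty$ and $\log(p/q)=o(\lambda k)$. There is a procedure that thresholds the selection frequencies of sets of size at most $q$ and has the following property. Suppose $\|\beta\|\to0$ and $\beta$ has $p_0$ nonzero entries, each at least $(1+c)\delta_*$ in absolute value, where $p_0=o(q)$ and $p_0\le p^{o(1)}$. Then $\P_\beta(\hM=\{u:\beta_u\ne0\})\to1$.
\end{theorem}

Thus the same $N_*$ governs estimation and selection. For selected sets, the sharp threshold is
\[
\delta_*^2\sim\frac{8\log p}{\lambda}\Big\{\frac1N+\frac{p}{2mkq\log(p/q)}\Big\}.
\]
Part (1) applies to all summaries of this length. In this regime, the weakness of selected sets is therefore due only to their length, and nothing further is lost by aggregating them through votes. The proof of (2) also gives explicit cutoff frequencies.

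\begin{remark}\normalfont
For $\lambda=1$, condition (\ref{eq:small}) requires $k=o(\sqrt{N_*/\log p})$. Any larger $k=o(N_*/\log p)$ is covered for a suitable range of small $\lambda$. We have not proved the sharp sparse threshold for $\lambda=1$ and larger $k$. Theorems \ref{tm:1} and \ref{tm:2} and Corollary \ref{cor} do not need (\ref{eq:small}).
\end{remark}

\section{Conclusion}\label{sec:co}

In this article, we determine the effective sample size of subbagging as a function of the subsample size, the number of subsamples and the summary length. The smallest variance is the full sample variance plus a second term, which is what $m$ summaries of independent samples would give. Knowing the overlaps does not allow the aggregator to reduce this sum. Two extensions remain open. One is to remove (\ref{eq:small}). The other is to treat overlaps designed in advance, with a different rule for each subsample.

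\section*{Appendix: Technical Conditions}

A random vector $g$ is $\sigma^2$-sub-Gaussian if $\E\exp(v^\top g)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$. In particular, it is centered. Write $\xi$ for the standardized score of one observation $z$.

(C1) The model is differentiable in quadratic mean at $\beta$, and $\cI$ is nonsingular. Thus $\E\xi=0$ and $\E\xi\xi^\top=I_p$.

(C2) We have $\xi=\varepsilon g$, where the scalar $\varepsilon$ and the vector $g$ are independent functions of $z$, and $g$ is $\sigma^2$-sub-Gaussian for a constant $\sigma$. The law of $\varepsilon$ does not depend on $N$, with $\E\varepsilon^2=1$, $\P(\varepsilon=0)=0$ and $\E\exp(t\varepsilon^2)<\infty$ for some $t>0$.

(C3) For every $\gamma>0$, there are a constant $\sigma_\gamma$ not depending on $N$ and a $\sigma_\gamma^2$-sub-Gaussian function $\xi'$ of $z$ with $\E\|\xi-\xi'\|^2\le\gamma p$.

(C4) Condition (C2) holds with $g\sim\mathcal N(0,I_p)$ and $\sigma=1$.

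\noindent Condition (C4) holds in the Gaussian location model and in linear regression with Gaussian errors and any nondegenerate centered Gaussian design. Condition (C2) holds with $\varepsilon=1$ in logistic regression when $\cI^{-1/2}x$ is uniformly sub-Gaussian. Condition (C3) follows from (C2) by truncating $\varepsilon$. In a fixed model, it follows by truncating and centering $\xi$.

\section*{Supplementary Material: Proofs}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{S.1\quad Useful Lemmas}

The first lemma is a standard entropy bound; compare Theorem 2 of \citet{barnes}.

\begin{lemma}\label{lm:1}
If $G$ is $\sigma^2$-sub-Gaussian and $W$ takes at most $2^H$ values, then $\E\|\E(G\mid W)\|^2\le\sigma^2H\log4$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\P(W=w)\exp\{v^\top\E(G\mid W=w)\}\le\exp(\sigma^2\|v\|^2/2)$. Optimizing over $v$ gives $\|\E(G\mid W=w)\|^2\le-2\sigma^2\log\P(W=w)$. Now average over $w$.
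\end{proof}

We next construct the \emph{death process}. Let $P$ be the law of one observation, let $\eta(z)\ge0$, and put $\psi(t)=\log\E e^{t\eta}$. Suppose $k\psi(t/k)\to t$ for each fixed $t\ge0$. Fix $L>0$ and $\gamma\in(0,1)$, and set
\[
t_0=\frac Lk,\qquad n=\big\lceil Ne^{\psi(t_0)+\gamma/k}\big\rceil,\qquad
M=\Big\lceil(1+\gamma)m\tbinom nk\big/\tbinom Nk\Big\rceil,\qquad c_\gamma=(1+\gamma)e^\gamma .
\]
Draw $n$ independent observations from $e^{t_0\eta-\psi(t_0)}dP$. Draw $M$ independent subsamples of them, with seeds, and compute the summaries by the rule $f$. Observation $i$ dies at an independent exponential time with rate $\eta(z_i)$. Let $A_t$ be the set of survivors at time $t$, and let $m(t)$ be the expected number of subsamples contained in $A_t$. For a set $A$, let $W_A$ denote the summaries of the subsamples contained in $A$.

\begin{lemma}\label{lm:2}
Assume $k\to\infty$, $k/N\to0$ and $m\to\infty$.

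(1) Uniformly for $t\in[0,t_0]$, $m(t)=\{1+o(1)\}c_\gamma me^{k(t_0-t)}$.

(2) With probability tending to one, $|A_{t_0}|\ge N$ and at least $m$ subsamples lie within the first $N$ survivors. Given this event and $A_{t_0}$, the survivors are independent with law $P$. The first $N$ survivors and the first $m$ such subsamples then form a copy of the experiment in Section \ref{sec:frame}.
\end{lemma}

\begin{proof}
An observation survives to time $t$ with probability $e^{\psi(t_0-t)-\psi(t_0)}$. Since $k(n-N)/N\to L+\gamma$ and $k/N\to0$, we have $\binom nk/\binom Nk\to e^{L+\gamma}$. The convergence $k\psi(t/k)\to t$ is uniform on $[0,L]$ by monotonicity. This proves (1).

The variable $|A_{t_0}|$ is binomial, with mean at least $N+\gamma N/k$ and variance $O(N/k)$. Given $|A_{t_0}|\ge N$, the number of subsamples within the first $N$ survivors is binomial with mean at least $(1+\gamma)m$. Chebyshev's inequality gives the first claim of (2). The survival probability $e^{-t_0\eta}$ cancels the initial tilt. Finally, a uniform subsample conditioned to lie in a given set is uniform in that set.
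\end{proof}

\subsection*{S.2\quad Proof of Theorem \ref{tm:1}}

We may assume $\cJ>0$. None of the error terms below depends on $f$.

\medskip\noindent{\it Proof of (1).}
Use the death process with $\eta=\varepsilon^2$. The tilt involves only $\varepsilon$, so $g$ keeps its law and remains independent of $\varepsilon$. Let $\cD$ consist of the subsample indices, the seeds and $\varepsilon_1,\dots,\varepsilon_n$. For a fixed set $A$, define
\[
\phi_A=\E\Big(\sum_{i\in A}\xi_i\,\Big|\,\cD,W_A\Big),\qquad J(A)=\E(\|\phi_A\|^2\mid\cD).
\]
Let $i\in A$ and write $A-i=A\setminus\{i\}$. Given $\cD$, the vector $\xi_i$ is centered and independent of $W_{A-i}$. This has two consequences. First, $\E(\phi_A\mid\cD,W_{A-i})=\phi_{A-i}$, so
\[
\E(\|\phi_A-\phi_{A-i}\|^2\mid\cD)=J(A)-J(A-i).
\]
Second, $\E(\xi_i^\top\phi_{A-i}\mid\cD)=0$. With $\nu_i=\E(g_i\mid\cD,W_A)$, it follows that
\[
J(A)=\sum_{i\in A}\E(\xi_i^\top\phi_A\mid\cD)=\sum_{i\in A}\varepsilon_i\,\E\{\nu_i^\top(\phi_A-\phi_{A-i})\mid\cD\}.
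\]
Let $m_A$ be the number of subsamples in $A$. Lemma \ref{lm:1}, applied to the stacked vector $(g_i)_{i\in A}$, gives $\sum_i\E(\|\nu_i\|^2\mid\cD)\le\sigma^2m_AB\log4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
J(A)^2\le\sigma^2m_AB\log4\cdot\sum_{i\in A}\varepsilon_i^2\{J(A)-J(A-i)\}.
\end{equation}

Given $\cD$, the process $A_t$ is a Markov chain independent of the observations. The sum in (\ref{eq:key}) is minus its generator applied to $J$. Put $\bar J(t)=\E J(A_t)$. Taking square roots in (\ref{eq:key}), then expectations, and using the Cauchy--Schwarz inequality again, we obtain
\[
\bar J(t)^2\le\sigma^2m(t)B\log4\cdot\{-\bar J'(t)\}.
\]
Lemma \ref{lm:2}(2) and Jensen's inequality give $\bar J(t_0)\ge\{1-o(1)\}p\cJ>0$. Also, $\bar J(0)\le np\psi'(t_0)=\{1+o(1)\}Np$. Integrating the derivative of $1/\bar J$ and using Lemma \ref{lm:2}(1) yields
\[
\frac{1+o(1)}{p\cJ}\ge\frac1{\bar J(0)}+\int_0^{t_0}\frac{dt}{\sigma^2m(t)B\log4}
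\ge\{1-o(1)\}\Big(\frac1{Np}+\frac{1-e^{-L}}{c_\gamma\sigma^2mkB\log4}\Big).
\]
Let $L\to\infty$ and $\gamma\to0$. \qed

\medskip\noindent{\it Proof of (2).}
Here we delete subsamples instead of observations. Fix $\gamma\in(0,1)$, and let $r\ge1+1/\gamma$, possibly depending on $N$. Put $\rho=k/N$, $\kappa=1/(r-1)$ and $M=\lceil(1+\gamma)rm\rceil$. Then $\kappa M\le(1+\gamma)^2m+1$, so $\kappa M\rho$ is bounded. Below, $C$ denotes constants that depend only on $\alpha$.

Draw $M$ independent subsamples of the $N$ observations. Let $\cG$ consist of their indices, seeds and summaries, and put $\mu_i=\E(\xi_i\mid\cG)$. Retain summary $j$ if $\omega_j=1$, where the $\omega_j$ are independent Bernoulli$(1/r)$ variables. Let $\phi$ be the conditional expectation of $\sum_i\xi_i$ given all indices, all seeds, $\omega$ and the retained summaries. Put $J=\E\|\phi\|^2$. At least $m$ summaries are retained with probability tending to one, so $J\ge\{1-o(1)\}p\cJ$.

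Define
\[
\zeta_i=1-\prod_{j:\,i\in s_j}(1+\kappa)(1-\omega_j).
\]
The product vanishes unless no retained subsample contains $i$, and in that case $\phi$ does not depend on $z_i$. Hence $\E\{(1-\zeta_i)\xi_i^\top\phi\}=0$. Moreover, $\E(\zeta_i\mid\cG)=0$. With $\bar\phi=\E(\phi\mid\cG)$, we therefore have
\[
J=\sum_i\E(\zeta_i\xi_i^\top\phi)=\E\Big\{(\phi-\bar\phi)^\top\sum_i\zeta_i\mu_i\Big\}.
\]
Thus $J^2\le(J-\E\|\bar\phi\|^2)Q$, where $Q=\E\|\sum_i\zeta_i\mu_i\|^2$. Since $\E(\bar\phi^\top\sum_i\xi_i)=J$, we also have $\E\|\bar\phi\|^2\ge J^2/(Np)$. Combining these gives
\begin{equation}\label{eq:stam}
\frac1J\ge\frac1{Np}+\frac1Q .
\end{equation}

We bound $Q$ in terms of $Q_1=\E\|\sum_{i\in s_1}\mu_i\|^2\le kp$. Take $\xi'$ from (C3), and define $\mu_i'$, $Q'$ and $Q_1'$ with $\xi'$ in place of $\xi$. Since $\E\zeta_i^2\le e^{\kappa M\rho}\le C$, Jensen's inequality and independence give
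\begin{equation}\label{eq:trunc}
\sqrt Q\le\sqrt{Q'}+C\sqrt{\gamma Np},\qquad \sqrt{Q_1'}\le\sqrt{Q_1}+\sqrt{\gamma kp}.
\end{equation}
Let $\Gamma$ be the $N\times N$ matrix with entries $\Gamma_{ii'}=\E(\mu_i'^\top\mu'_{i'}\mid s_1,\dots,s_M)$. Jensen's inequality gives $0\preceq\Gamma\preceq4pI_N$, and Lemma \ref{lm:1} gives ${\rm tr}\,\Gamma\le\sigma_\gamma^2MB\log4$. Hence its Frobenius norm satisfies $\|\Gamma\|_F^2\le C\sigma_\gamma^2pMB$.

Let $c_{ii'}$ be the number of subsamples containing both $i$ and $i'$. Then $\E(\zeta_i\zeta_{i'}\mid\cG)=(1+\kappa)^{c_{ii'}}-1$, so
\[
Q'=\E\sum_{i,i'}\{(1+\kappa)^{c_{ii'}}-1\}\Gamma_{ii'}.
\]
Put $\rho_2=k(k-1)/\{N(N-1)\}$, $\kappa'=\kappa/(1+\kappa\rho_2)$ and $\Lambda=(1+\kappa\rho_2)^M$, noting that $\Lambda\to1$. Define a matrix $T$ by
\[
(1+\kappa)^{c_{ii'}}=\Lambda\prod_{j=1}^M\big[1+\kappa'\{1(i,i'\in s_j)-\rho_2\}\big]
=\Lambda\{1+\kappa'(c_{ii'}-M\rho_2)+T_{ii'}\}.
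\]
Bernoulli's inequality gives $\Lambda(1-M\kappa'\rho_2)\le\Lambda(1-\kappa'\rho_2)^M=1$. As $\sum_{i,i'}\Gamma_{ii'}\ge0$, the constant terms can be dropped, and
\begin{equation}\label{eq:Qp}
Q'\le\Lambda\kappa MQ_1'+\Lambda\,\E(\|T\|_F\|\Gamma\|_F).
\end{equation}
For $i\ne i'$, the factors in the product are independent with mean one and variance $v\le\kappa^2\rho^2$. Therefore $\E T_{ii'}^2=(1+v)^M-1-Mv\le C\rho^2/r^2$. On the diagonal, $c_{ii}$ is binomial$(M,\rho)$, so $\E(1+\kappa)^{2c_{ii}}\le C$ and $\E T_{ii}^2\le C$. Thus $\E\|T\|_F^2\le C(N+k^2/r^2)$. Since $MB\le CrNpR/k$, inequalities (\ref{eq:trunc}) and (\ref{eq:Qp}) yield
\begin{equation}\label{eq:Q}
Q\le mQ_1+\Big[C\sqrt\gamma+C\sigma_\gamma\Big\{R\Big(\frac rk+\frac k{rN}\Big)\Big\}^{1/2}+o(1)\Big]Np .
\end{equation}
Choose $r=\max\{1+1/\gamma,k/\sqrt N\}$. The middle term in brackets tends to zero by the assumption on $R$. Insert $Q_1\le kp$, use (\ref{eq:stam}), and let $\gamma\to0$. \qed

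\medskip\noindent{\it Proof of (3).}
It suffices to consider subsequences along which $R$ and $mk/N$ converge in $[0,\infty]$. If $R\to0$, part (1) applies, because $R\log4\sim1-4^{-R}$. If $R$ has a positive limit and $mk/N\to\infty$, then $N_*\sim N$ and (\ref{eq:J}) suffices. If $R\to\infty$ and $mk/N$ is bounded, part (2) applies.

In the remaining case, both limits are finite and positive. Use the preceding construction with $r=1+1/\gamma$. The middle term in (\ref{eq:Q}) again tends to zero. By (\ref{eq:stam}), it is enough to prove the following bound and then let $\gamma\to0$:
\begin{equation}\label{eq:Q1}
Q_1\le kp\Big\{\frac{1-4^{-(1+\gamma)R}}{1-\gamma}+o(1)\Big\}.
\end{equation}

Let $\cD$ consist of the indices, the seeds and all $\varepsilon_i$, and write $\|\varepsilon_s\|^2=\sum_{i\in s}\varepsilon_i^2$. The vector $Z=\sum_{i\in s_1}\xi_i/\|\varepsilon_{s_1}\|$ is standard normal and independent of $\cD$. Also, $\E\|\sum_{i\in s_1}\xi_i-\sqrt kZ\|^2=o(kp)$. Put $Y=\sqrt{1-\gamma}\,Z+\sqrt\gamma\,Z'$, where $Z'$ is an independent standard normal vector. We show that the other summaries $W_{-1}=(W_2,\dots,W_M)$ say little about $Y$. Below, $I(\cdot\,;\cdot)$ denotes mutual information.

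Draw $n_1=\lceil M/\gamma\rceil$ independent copies of $(s_1,Z')$, and form $Y_1,\dots,Y_{n_1}$ from the same data. Given $\cD$ and the new indices, these vectors are jointly normal with covariance $\Sigma\otimes I_p$. The matrix $\Sigma$ has unit diagonal, and $\Sigma\succeq\gamma I$. Subadditivity of conditional entropy gives
\[
n_1I(Y;W_{-1}\mid\cD)\le MB\log2-\frac p2\E\log\det\Sigma\le MB\log2+\frac p{2\gamma}\E\|\Sigma-I\|_F^2 .
\]
The last step applies $x-1-\log x\le(x-1)^2/x$ to the eigenvalues of $\Sigma$.

For two independent subsamples $s$ and $s'$, put $w_i=\varepsilon_i^2/\|\varepsilon_s\|^2$. By the Cauchy--Schwarz inequality and symmetry,
\[
\E\Sigma_{12}^2\le\E\Big(\sum_{i\in s\cap s'}w_i\Big)^2\le\rho^2+\rho\,\E\max_{i\in s}w_i=o(\rho).
\]
Since $n_1\rho=O(1)$, we obtain $I(Y;W_{-1}\mid\cD)\le\gamma B\log2+o(p)$. Adding $W_1$ gives $I(Y;\cG,\cD)\le(1+\gamma)B\log2+o(p)$. The normal law maximizes entropy for a given second moment, so
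\[
\E\|Y-\E(Y\mid\cG,\cD)\|^2\ge p\exp\{-2I(Y;\cG,\cD)/p\}\ge p\{4^{-(1+\gamma)R}-o(1)\}.
\]
Finally, $\E(Y\mid\cG,\cD)=\sqrt{1-\gamma}\,\E(Z\mid\cG,\cD)$, and (\ref{eq:Q1}) follows from Jensen's inequality. \qed

\subsection*{S.3\quad Proofs of Theorem \ref{tm:2} and Corollary \ref{cor}}

In model (\ref{eq:lin}), $\cI=I_p$ and $\xi=\varepsilon x$. Changing $\beta$ only changes the summary rule as a function of $(x,\varepsilon)$. Hence Theorem \ref{tm:1} holds uniformly in $\beta$.

\medskip\noindent{\it Proof of Theorem \ref{tm:2}.}
On the cube $[-h,h]^p$, the van Trees inequality bounds the maximal risk per coefficient below by $(\sup_\beta\cJ+\pi^2/h^2)^{-1}$; see \citet{gill} and \citet{barnes}. With Theorem \ref{tm:1}(3), this gives the lower bound.

For the upper bound, we use a random spherical code \citep{sakrison}. Fix $\gamma\in(0,1/2)$, put $\Lambda=(1+\gamma)\sqrt p$, and let $\Pi$ be the projection onto the centered ball of radius $\Lambda$. Subsample $j$ computes $h_j=k^{-1/2}\sum_{i\in s_j}y_ix_i$. Its seed supplies $\lfloor2^{B-1}\rfloor$ independent uniform unit vectors. It reports the one, $d_j$, that maximizes $d_j^\top h_j$, together with a random sign $\varsigma_j$ of mean $\|\Pi h_j\|/\Lambda$.

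Let $a$ be the expected maximum of the first coordinates of the unit vectors. By rotation invariance, $\E(\varsigma_jd_j\mid h_j)=a\Pi h_j/\Lambda$. Define
\[
\hat\beta=\frac{\Lambda}{am\sqrt k}\sum_{j=1}^m\varsigma_jd_j .
\]
Given the data, the terms are independent, so the total conditional variance of $\hat\beta$ is at most $\Lambda^2/(a^2mk)$. Its conditional mean is a $U$-statistic of order $k$ with kernel $\Pi h_1/\sqrt k$. The variance of a $U$-statistic is at most $k/N$ times that of its kernel \citep{hoeffding}. Hence
\begin{equation}\label{eq:risk}
\E\|\hat\beta-\beta\|^2\le\Lambda^2\Big(\frac1N+\frac1{a^2mk}\Big)+\frac1k\|\E(h_1-\Pi h_1)\|^2 .
\end{equation}

We first bound the bias. Given the responses, $h_1=\sqrt k\,V\beta+h_0$, where $V\sim\chi^2_k/k$ and $h_0$ is centered normal with covariance at most $V(1+\|\beta\|^2)I_p$. The map $h\mapsto h-\Pi h$ is odd, is 1-Lipschitz, and vanishes on the ball. Therefore
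\[
\|\E(h_1-\Pi h_1)\|\le\sqrt k\|\beta\|\,\E\big\{V\,1(\|h_0\|+\sqrt kV\|\beta\|>\Lambda)\big\}.
\]
We have $\|\beta\|^2\le K^2p/N_*\to0$ and $k\|\beta\|^2=o(p)$. Since $k,p\to\infty$, the last expectation tends to zero uniformly in $\beta$. Thus the squared bias is $o(p/N_*)$.

It remains to bound $a$. Put $t_*^2=1-4^{-R}$, so that $pt_*^2\to\infty$. The first coordinate of a uniform unit vector has density at least $c_0\sqrt p\,(1-t^2)^{p/2}$ on $(-1,1)$, for an absolute constant $c_0>0$. For $0\le t\le(1-\gamma)t_*$, we have $1-t^2\ge(1-t_*^2)^{1-\gamma}$. Hence this coordinate exceeds $(1-2\gamma)t_*$ with probability at least $c_0\gamma t_*\sqrt p\,2^{-(1-\gamma)B}$. The maximum therefore exceeds $(1-2\gamma)t_*$ with probability tending to one. Its negative part has mean at most $p^{-1/2}=o(t_*)$. So $a\ge\{1-2\gamma-o(1)\}t_*$. Insert this in (\ref{eq:risk}) and let $\gamma\to0$. \qed

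\medskip\noindent{\it Proof of Corollary \ref{cor}.}
Let $\phi$ be the score of $\cF$. Then
\[
\Big|\frac{\partial}{\partial\beta_u}\P_\beta(u\in\hM)\Big|=\big|\E[\{1(u\in\hM)-1/2\}\phi_u]\big|\le\frac12(\E\phi_u^2)^{1/2}.
\]
Average over $u$ and over $\beta$ uniform on $[0,\delta]^p$. This gives $|\Delta(\delta)|\le(\delta/2)\sup_\beta\cJ^{1/2}$. Now apply Theorem \ref{tm:1}(1) with $\sigma=1$ and $B=q\log_2(ep/q)$. \qed

\subsection*{S.4\quad Proof of Theorem \ref{tm:3}}

For an active row, put $v_{iu}=y_ix_{iu}$. Let $N_1=mkR\log4$, so that $1/N_*\sim1/N+1/N_1$. Condition (\ref{eq:small}) says that $\lambda k\delta_*\to0$.

\medskip\noindent{\it Proof of (1).}
Let $b=\tanh(\delta/2)\le\delta/2$. Under $\beta=\delta e_u$, the variables $y_i,v_{i1},\dots,v_{ip}$ of an active row are independent signs. All are centered except $v_{iu}$, which has mean $b$. We create part of this signal by making the deaths depend on $v_{iu}$.

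Take the death process for $\beta=0$ with $\eta=1(\text{active})/\lambda$, and call its law $\P_0$. The condition on $\psi$ holds because $\lambda k\to\infty$. Let $\cD$ consist of the indices, the seeds and the set of active rows. Put $t_1=\lambda\log(1+b)$, so that $kt_1\to0$. Let $b_t$ increase on $[t_1,t_0]$ from $b_{t_1}=bN_*/N$ to $b_{t_0}=b$, with derivative $\dot b_t$ proportional to $e^{kt}$. Put $h_t=\lambda\dot b_t/(1-b_t^2)$. Then $\sup_th_t=O(\lambda kb)\to0$.

Define $\P_u$ by two changes to $\P_0$. The active rows start with $\E v_{iu}=b_{t_1}$. After time $t_1$, active row $i$ dies at rate
\[
\lambda^{-1}\{1-h_t(v_{iu}-b_t)\}.
\]
The two forward equations for a single row show that $v_{iu}$ has mean $b_t$ given survival to time $t$, and that the marginal death rate is still $1/\lambda$. Thus $(\cD,A_t)$ has the same law under $\P_u$ and $\P_0$. In particular, Lemma \ref{lm:2}(2) holds under $\P_u$ and yields a copy of the experiment with $\beta=\delta e_u$.

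We first bound the information that the live summaries carry about column $u$. Write $v_{A,u}$ for the values $v_{iu}$ on the active rows in $A$. Let $I_u(t)=I(v_{A_t,u};W_{A_t}\mid\cD,A_t)$ under $\P_u$. We claim that
\begin{equation}\label{eq:Iu}
\sum_{u=1}^pI_u(t)\le m(t-t_1)B\log2,\qquad t_1\le t\le t_0 .
\end{equation}
To see this, work under $\P_0$ and let $A=A_{t-t_1}$. Form $A'\subset A$ by keeping all inactive rows and keeping each active row with probability $(1+b_tv_{iu})/(1+b)$. The marginal probability is $1/(1+b)=e^{-t_1/\lambda}$. Hence $\cD$, $A'$ and the rows in $A'$ have the same joint law as $\cD$, $A_t$ and the rows in $A_t$ under $\P_u$. Given $(\cD,A')$, these rows are independent of $A$. Therefore
\[
I_u(t)\le I(v_{A,u};W_A\mid\cD,A,A')\le I(v_{A,u},A';W_A\mid\cD,A)=I(v_{A,u};W_A\mid\cD,A).
\]
The equality holds because, given $(\cD,A)$, the set $A'$ is generated from $v_{A,u}$ alone. Under $\P_0$ the columns are conditionally independent. The sum over $u$ is thus at most the conditional entropy of $W_A$, which proves (\ref{eq:Iu}).

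Let $O_t=(\cD,A_t,W_{A_t})$, and let $D_u(t)$ be the Kullback--Leibler divergence of its law under $\P_u$ from its law under $\P_0$. Comparing the full data gives $D_u(t_1)\le\{1+o(1)\}\lambda Nb_{t_1}^2/2$. For $\tau>0$, the variable $O_{t+\tau}$ is a function of $(O_t,A_{t+\tau})$. Given $O_t$, a live active row $i$ dies at rate $1/\lambda$ under $\P_0$ and at rate $r_i/\lambda$ under $\P_u$, where
\[
r_i=1-h_t\{\E_u(v_{iu}\mid O_t)-b_t\}.
\]
Data processing and the chain rule give
\[
D_u(t+\tau)\le D_u(t)+\frac\tau\lambda\,\E_u\sum_i(r_i\log r_i-r_i+1)+O(\tau^2),
\]
with the sum over live active rows. For fixed $N$ the remainder is uniform in $t$, because multiple deaths have probability $O(\tau^2)$ and bounded likelihood ratios.

Since $h_t\to0$, each summand is at most $\{1+o(1)\}(r_i-1)^2/2$. The $v_{iu}$ are independent given $(\cD,A_t)$, so Pinsker's inequality gives
\[
\E_u\sum_i\{\E_u(v_{iu}\mid O_t)-b_t\}^2\le2I_u(t).
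\]
Average over $u$, apply (\ref{eq:Iu}), and sum over a partition of $[t_1,t_0]$ whose mesh tends to zero. With Lemma \ref{lm:2}(1), this yields
\begin{align*}
\frac1p\sum_uD_u(t_0)&\le\{1+o(1)\}\frac\lambda2\Big\{Nb_{t_1}^2+R\log4\int_{t_1}^{t_0}\dot b_t^2\,m(t)\,dt\Big\}\\
&\le\{1+o(1)\}\frac{c_\gamma}{1-e^{-L}}\cdot\frac\lambda2\big\{Nb_{t_1}^2+N_1(b-b_{t_1})^2\big\}.
\end{align*}
By the choice of $b_{t_1}$, the last expression in braces is $\{1+o(1)\}N_*b^2$. Also, $\lambda N_*b^2/2\le(1-c)^2\log p$.

Let $E_u$ be the event that the copy in Lemma \ref{lm:2}(2) exists and the procedure returns $\{u\}$ on it. These events are disjoint and determined by $O_{t_0}$, so $p^{-1}\sum_u\P_0(E_u)\le1/p$. Fano's inequality gives
\[
\Big\{\frac1p\sum_u\P_u(E_u)\Big\}\log p\le\frac1p\sum_uD_u(t_0)+\log2 .
\]
Divide by $\log p$ and let $N\to\infty$. Then let $L\to\infty$ and $\gamma\to0$. \qed

\medskip\noindent{\it Proof of (2).}
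We first reduce to $\lambda=1$. Choose an integer $k'\sim\lambda k$ with $(\lambda k-k')/\sqrt{\lambda k}\to\infty$. Each subsample uses its first $k'$ active rows. The aggregator ignores the subsamples that have fewer, which form a fraction $o_\P(1)$. Condition on the set of active rows, whose size is $\{1+o_\P(1)\}\lambda N$, and on which subsamples are used. These subsamples are then independent and uniform among the active rows. We may therefore assume $\lambda=1$. With $b_*=\delta_*/2$, we then have
\[
N_*b_*^2\sim2\log p,\qquad kb_*\to0,\qquad k^2/N\to0 .
\]
We may also assume $c\le1/2$.

Fix a small $\gamma>0$. Let $\ell$ be the smallest integer with
\[
\theta:=\P\{{\rm Bin}(k,1/2)\ge\ell\}\le(1-\gamma)q/p .
\]
Put $\tau^2=2\log(p/q)$. Then $\tau\to\infty$ and $\tau^2=o(k)$, so binomial moderate deviations give $2\ell-k\sim\tau\sqrt k$. Consecutive binomial probabilities near $\ell$ have ratio tending to one, so $\theta\sim(1-\gamma)q/p$.

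A subsample selects $u$ if $v_{iu}=1$ for at least $\ell$ of its rows. If more than $q$ variables qualify, it returns the empty set. Irrelevant variables qualify independently with probability $\theta$, and $p_0=o(q)$. By Chernoff's bound and $q/\log m\to\infty$, with probability tending to one no subsample exceeds $q$. We may thus ignore this truncation.

Suppose column $u$ has $l$ entries equal to $1$. Its vote count $V_u$ is then binomial$(m,G(l))$, where $G(l)=\P(H_l\ge\ell)$ and $H_l$ is the hypergeometric number of such entries in a subsample. Marking one of $l+1$ such entries shows that
\begin{equation}\label{eq:G}
G(l+1)-G(l)=\frac{\ell}{l+1}\P(H_{l+1}=\ell).
\end{equation}
Consider the range $|2l/N-1|\le4b_*$. By (\ref{eq:G}), $\log G$ varies by $O(kb_*)=o(1)$ on this range. For $l\sim{\rm Bin}(N,1/2)$, we have $\E G(l)=\theta$, and $l$ leaves the range with probability $o(1/p)=o(\theta)$. Hence $G\sim\theta$ uniformly on the range. There, for $\ell\le j\le k$,
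\[
\frac{\P(H_l=j+1)}{\P(H_l=j)}=\frac{(l-j)(k-j)}{(j+1)(N-l-k+j+1)}
\le\frac{k-\ell}{\ell}\{1+o(1/k)\}=1-\{2+o(1)\}\frac{\tau}{\sqrt k}.
\]
Summing a geometric series gives $\P(H_l=\ell)\ge\{2-o(1)\}\tau k^{-1/2}G(l)$.

Regard $G$ as a function $\widetilde G$ of the column mean $\bar v=2l/N-1$, interpolated linearly. By (\ref{eq:G}), its slope on $[-3b_*,3b_*]$ is at least $\{1-o(1)\}\tau\sqrt k\,\theta$. The divergence between Bernoulli laws with means $g$ and $g'$ is at least $(g-g')^2/(2\max\{g,g'\})$. For $\bar v$ and $w$ in this interval, Chernoff's bound therefore gives
\[
\P\{V_u/m\ge\widetilde G(w)\mid\bar v\}\le e^{-N_1'(w-\bar v)_+^2/2},\qquad
\P\{V_u/m\le\widetilde G(w)\mid\bar v\}\le e^{-N_1'(\bar v-w)_+^2/2},
\]
where $N_1'=\{1-o(1)\}mk\tau^2\theta=\{1-\gamma-o(1)\}N_1$.

Put $1/N'=1/N+1/N_1'$, so that $N'\ge\{1-\gamma-o(1)\}N_*$. The variable $\bar v-\E\bar v$ is $(1/N)$-sub-Gaussian. For $d>0$, apply $N_1'x_+^2/2\ge tx-t^2/(2N_1')$ with $t=N'd$. This gives
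\begin{equation}\label{eq:comb}
\E\exp\big[-N_1'\{d\pm(\bar v-\E\bar v)\}_+^2/2\big]\le e^{-N'd^2/2}.
\end{equation}

Take $w=(1+c/2)b_*$ and
\[
\hM=\{u:V_u/m\ge\widetilde G(w)\ \text{ or }\ V_u/m\le\widetilde G(-w)\}.
\]
By (\ref{eq:comb}), an irrelevant variable is selected with probability at most $2e^{-N'w^2/2}+2e^{-9Nb_*^2/2}$. This is $o(1/p)$ once $\gamma$ is so small that $(1-\gamma)(1+c/2)^2>1$.

Now suppose $\beta_u\ge(1+c)\delta_*$. Since $\tanh'(x)\ge1-x^2$,
\[
\E v_{iu}=\E\{x_{iu}\tanh(x_i^\top\beta/2)\}\ge\frac{\beta_u}2\Big(1-\frac{\|\beta\|^2}4\Big)\ge(1+3c/4)b_*
\]
for large $N$. As $G$ is increasing, it suffices to bound $\P\{V_u/m<\widetilde G(w)\}$ when this mean equals $(1+3c/4)b_*$. By (\ref{eq:comb}), that probability is at most $e^{-N'c^2b_*^2/32}+2e^{-Nb_*^2/2}\le p^{-c'}$ for some $c'>0$. Negative coefficients are treated in the same way. A union bound, using $p_0\le p^{o(1)}$, completes the proof. \qed

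\end{document}
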